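\documentclass{scrartcl}

\usepackage{lmodern}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,mathrsfs}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\contspace}{\mathscr{C}}
\newcommand{\lbm}{\mathscr{L}}
\newcommand{\dd}{\mathop{}\mathopen{}\mathrm{d}}
\newcommand{\entropy}{\mathrm{Ent}}
\DeclarePairedDelimiter\abs{\lvert}{\rvert}
\DeclarePairedDelimiter\norm{\lVert}{\rVert}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\id}{Id}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{A short proof of the convergence rate of entropic optimal transport costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
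\maketitle

\begin{abstract}
Carlier, Pegon and Tamanini proved that the entropic transport cost satisfies
$v_\eps=v_0+\frac d2\eps\log(1/\eps)+O(\eps)$ when the cost function $c$ is
$\contspace^2$ with invertible mixed Hessian and the marginals have bounded,
compactly supported densities. We give an elementary proof in which one
inequality yields both the upper and the lower bound. We cut an arbitrary
coupling into pieces according to the value of $\lambda x-\nabla_xc(x,y)$, and
replace each piece by the product of its marginals. The new coupling has small
entropy, which gives the upper bound. It cannot cost less than $v_0$, which
gives the lower bound. The tools are Taylor's formula and Jensen's inequality;
neither duality nor optimal plans are used.
\end{abstract}

\tableofcontents

\section*{Notations}
\begin{tabular}{@{}lp{0.78\textwidth}@{}}
$\abs{\cdot}$, $\norm{\cdot}$ & Euclidean norm of a vector, operator norm of a matrix;\\
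$\lbm^d$ & Lebesgue measure on $\R^d$;\\
$\norm{\mu}_\infty$ & $L^\infty$ norm of the Lebesgue density of $\mu$;\\
$\Pi(\mu^-,\mu^+)$ & set of couplings, i.e.\ probability measures with marginals $\mu^-$, $\mu^+$;\\
$\entropy(p\,|\,q)$ & relative entropy: $\int\log\frac{\dd p}{\dd q}\dd p$ if $p\ll q$, and $+\infty$ otherwise;\\
$\nabla^2_{xy}c$ & the matrix $(\partial^2_{x_iy_j}c)_{i,j}$, i.e.\ the Jacobian matrix of $y\mapsto\nabla_xc(x,y)$.
\end{tabular}

\section{Introduction}

Let $\mu^\pm$ be compactly supported probability measures on $\R^d$ and let $c$
be a continuous cost function. The \emph{entropic cost} at level $\eps>0$ and
the \emph{transport cost} are
\[
v_\eps\coloneqq\inf_{\gamma\in\Pi(\mu^-,\mu^+)}
\Big\{\int c\dd\gamma+\eps\,\entropy(\gamma\,|\,\mu^-\otimes\mu^+)\Big\},
\qquad
v_0\coloneqq\inf_{\gamma\in\Pi(\mu^-,\mu^+)}\int c\dd\gamma .
\]
Since $v_\eps$ is often computed in place of $v_0$, one wants to know the size
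of the difference. Carlier, Pegon and Tamanini determined it for
\emph{infinitesimally twisted} costs, that is, $\contspace^2$ costs for which
$\nabla^2_{xy}c$ is invertible at every point. The purpose of this note is to
give a simpler proof of their result.

\begin{theorem}[{\cite[Theorem~1.1]{CPT23}}]\label{thm:main}
Suppose that $\Omega^\pm\subseteq\R^d$ are open and convex, that
$c\in\contspace^2(\Omega^-\times\Omega^+)$ is infinitesimally twisted, and that
the probability measures $\mu^\pm$ have $L^\infty$ densities and compact
supports in $\Omega^\pm$. Then, as $\eps\downarrow0$,
\[
v_\eps=v_0+\frac d2\,\eps\log(1/\eps)+O(\eps).
\]
\end{theorem}

The proof in \cite{CPT23} consists of two separate arguments about Kantorovich
potentials $(\phi,\psi)$. The upper bound rests on an integral version of
Alexandrov's theorem, applied to $\phi$ and $\psi$. The lower bound rests on the
quadratic growth of the duality gap $c-\phi\oplus\psi$, which is established in
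a family of local charts covering its zero set.

We replace both arguments by one construction. Partition the product space into
$N=O(\eps^{-d/2})$ cells $A_i$, on each of which
\[
z(x,y)\coloneqq\lambda x-\nabla_xc(x,y)\in\R^d
\]
varies by at most $\sqrt\eps$; here $\lambda$ is a large constant. Given
\emph{any} coupling $\gamma$, make $x$ and $y$ independent conditionally on the
cell. We show that the resulting coupling $\hat\gamma$ satisfies
\begin{equation}\label{eq:key}
\int c\dd\hat\gamma+\frac12\sum_{i=1}^N\int_{A_i}\abs{x-b_i}^2\dd\gamma
\;\le\;\int c\dd\gamma+\frac\eps4,
\end{equation}
where $b_i$ is the conditional mean of $x$ on $A_i$.

The \textbf{upper bound} follows by dropping the sum in \eqref{eq:key}, because
the entropy of $\hat\gamma$ is at most $\log N$.

The \textbf{lower bound} follows by keeping the sum and using
$\int c\dd\hat\gamma\ge v_0$. The excess cost of $\gamma$ is then bounded below
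by the integral of an explicit piecewise quadratic function, up to $\eps/4$, and
Jensen's inequality leaves only a Gaussian integral to compute.

\subsection*{Related literature}

The coupling $\hat\gamma$ is a variant of the block approximation of Carlier,
Duval, Peyr\'e and Schmitzer \cite{CDPS17}, also used in \cite{CPT23}, whose
cells are products of small sets. The variable $z$ is a nonlinear version of
Minty's variable $x+y$ \cite{Min62}, to which it reduces when
$c(x,y)=-x\cdot y$ and $\lambda=1$. McCann, Pass and Warren \cite{MPW12} adapted
Minty's idea to general costs by freezing $\nabla^2_{xy}c$ near a point.
Lemma~\ref{lem:cross} below is a global substitute for their local computation
and for \cite[Lemma~4.2]{CPT23}.

The upper bound has been simplified before. Eckstein and Nutz
\cite[Theorem~3.8]{EN24} avoid Alexandrov's theorem by quantizing an optimal
plan and using martingale couplings. Their argument takes as input the
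quantization rate of that plan, which comes from a separate regularity result.
Closest to our upper bound is the work of Peyr\'e, Poon and Tron
\cite[\S4.1 and Appendix~B]{PPT26}, who use conditional Gaussian resampling to
give an elementary proof for costs satisfying a cross-difference criterion. We
have not compared their criterion with Lemma~\ref{lem:cross}, and we claim no
priority for the upper bound or for this way of obtaining it.

The proofs of the lower bound that we know in this generality all go through
the duality gap. This includes the extensions to other divergences
\cite{EN24}, to several marginals and degenerate costs \cite{NP23}, and to
marginals of finite entropy \cite{MS23}. Our last step, a comparison with a
Gaussian at a fixed value of the Minty variable, has counterparts in
\cite{CPT23} and in the work of Malamut and Sylvestre
\cite[Proposition~3.2]{MS23}. What we believe to be new is that the competitor
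built for the upper bound also proves the lower bound, through the sum in
\eqref{eq:key}. This removes the potentials, the charts along the contact set,
the changes of variables, and the separate estimate away from that set.

Under stronger regularity assumptions the coefficient of $\eps$ can be
identified; see \cite{Pal24,CGN26,NPPT26}. We do not address that question.

\subsection*{Structure of the paper}

Section~\ref{sec:block} proves \eqref{eq:key}. The upper bound
(Proposition~\ref{prop:upper}) is deduced in Section~\ref{sec:upper}, and the
lower bound (Proposition~\ref{prop:lower}) in Section~\ref{sec:lower}. None of
the results cited above is used in the proofs.

\section{Block approximation in a Minty variable}\label{sec:block}

From now on $\Omega^\pm$ are open and convex,
$c\in\contspace^2(\Omega^-\times\Omega^+)$, and $\mu^\pm$ are probability
measures with compact supports in $\Omega^\pm$. The twist condition and the
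densities are not needed until Section~\ref{sec:lower}.

Let $X^\pm$ be the convex hull of the support of $\mu^\pm$, which is a compact
subset of $\Omega^\pm$, and let $X\coloneqq X^-\times X^+$. Fix $\lambda\in\R$
such that $\nabla^2_{xx}c\le(\lambda-1)\id$ on $X$, and define
\[
z:X\to\R^d,\qquad z(x,y)\coloneqq\lambda x-\nabla_xc(x,y).
\]

\begin{lemma}\label{lem:cross}
Let $(x,y),(x',y')\in X$, and write $z=z(x,y)$, $z'=z(x',y')$. Then
\begin{equation}\label{eq:cross}
c(x',y)+c(x,y')-c(x,y)-c(x',y')\le\frac12\abs{z'-z}^2-\frac12\abs{x'-x}^2 .
\end{equation}
\end{lemma}

\begin{proof}
Taylor's formula on the segment $[x,x']\subseteq X^-$ gives
\begin{equation}\label{eq:taylor}
c(x',y)-c(x,y)\le(\lambda x-z)\cdot(x'-x)+\frac{\lambda-1}2\abs{x'-x}^2 .
\end{equation}
Add the same inequality with $(x,y)$ and $(x',y')$ exchanged. This bounds the
left-hand side of \eqref{eq:cross} by $(z'-z)\cdot(x'-x)-\abs{x'-x}^2$, and the
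scalar product is at most $\frac12\abs{z'-z}^2+\frac12\abs{x'-x}^2$.
\end{proof}

Let $\eps\in(0,1]$. Partition $\R^d$ into a grid of half-open cubes of diameter
$\sqrt\eps$, and let $A_1,\dots,A_N$ be the nonempty preimages of these cubes
under $z$. Since $z$ is continuous and bounded, they form a Borel partition of
$X$ with
\begin{equation}\label{eq:cells}
\diam z(A_i)\le\sqrt\eps,\qquad N\le C_1\eps^{-d/2},
\end{equation}
where $C_1$ depends only on $d$ and $\diam z(X)$.

Given $\gamma\in\Pi(\mu^-,\mu^+)$, let $p_i\coloneqq\gamma(A_i)$ and
$I\coloneqq\{i:p_i>0\}$. For $i\in I$, let
$\gamma_i\coloneqq\gamma(\,\cdot\cap A_i)/p_i$, let $\mu_i^\pm$ be the marginals
of $\gamma_i$, and let $b_i\coloneqq\int x\dd\gamma_i$. For $i\notin I$, put
$b_i\coloneqq0$. Define
\[
\hat\gamma\coloneqq\sum_{i\in I}p_i\,\mu_i^-\otimes\mu_i^+,
\qquad
g(x,y)\coloneqq\frac12\abs{x-b_i}^2\quad\text{for }(x,y)\in A_i .
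\]
Since $\sum_{i\in I}p_i\mu_i^\pm=\mu^\pm$, we have
$\hat\gamma\in\Pi(\mu^-,\mu^+)$. In this notation, \eqref{eq:key} reads as
follows.

\begin{lemma}\label{lem:key}
For every $\gamma\in\Pi(\mu^-,\mu^+)$,
\[
\int c\dd\hat\gamma+\int g\dd\gamma\le\int c\dd\gamma+\frac\eps4 .
\]
\end{lemma}

\begin{proof}
For $i\in I$, integrate \eqref{eq:cross} against
$\dd\gamma_i(x,y)\dd\gamma_i(x',y')$. Under this measure, both $(x',y)$ and
$(x,y')$ have law $\mu_i^-\otimes\mu_i^+$. Moreover $\abs{z'-z}^2\le\eps$ almost
everywhere, and the mean of $\abs{x'-x}^2$ is
$2\int\abs{x-b_i}^2\dd\gamma_i=4\int g\dd\gamma_i$. Hence
\[
2\int c\dd(\mu_i^-\otimes\mu_i^+)-2\int c\dd\gamma_i
\le\frac\eps2-2\int g\dd\gamma_i .
\]
Multiply by $p_i/2$ and sum over $i\in I$.
\end{proof}

\section{Upper bound}\label{sec:upper}

It suffices to bound the entropy of $\hat\gamma$. The bound we need is a
standard fact of information theory: two random variables that are independent
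given a third one with $N$ values have mutual information at most $\log N$. We
include the argument.

\begin{proposition}\label{prop:upper}
For every $\eps\in(0,1]$,
\[
v_\eps\le v_0+\frac d2\,\eps\log(1/\eps)+\Big(\frac14+\log C_1\Big)\eps .
\]
\end{proposition}

\begin{proof}
Let $\gamma\in\Pi(\mu^-,\mu^+)$. Since $p_i\mu_i^+\le\mu^+$, we can write
$\sum_{i\in I}\mu_i^+=f\mu^+$ with $f$ bounded and $\int f\dd\mu^+\le N$. Since
$p_i\mu_i^-\le\mu^-$, we have $\hat\gamma\le\mu^-\otimes(f\mu^+)$. Therefore,
by Jensen's inequality,
\[
\entropy(\hat\gamma\,|\,\mu^-\otimes\mu^+)
\le\int\log f(y)\dd\hat\gamma(x,y)=\int\log f\dd\mu^+\le\log N .
\]
Use $\hat\gamma$ as a competitor for $v_\eps$. As $g\ge0$, Lemma~\ref{lem:key}
gives
\[
v_\eps\le\int c\dd\gamma+\frac\eps4+\eps\log N .
\]
Take the infimum over $\gamma$ and apply \eqref{eq:cells}.
\end{proof}

\begin{remark}
So far, second derivatives of $c$ have served only to obtain
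\eqref{eq:taylor}. That inequality also holds for
$c\in\contspace^{1,1}_{\mathrm{loc}}$, with $\lambda-1$ a Lipschitz constant of
$\nabla_xc$ on $X$. The argument therefore also proves
\cite[Proposition~3.4]{CPT23}, without the assumption of bounded densities made
there.
\end{remark}

\section{Lower bound under the infinitesimal twist condition}\label{sec:lower}

The twist condition is used only to show that the cells are thin in the $y$
direction.

\begin{lemma}\label{lem:slice}
If $c$ is infinitesimally twisted, there is a constant $C_2$, independent of
$\eps$, such that for every $x\in X^-$ and every $i$,
\[
\lbm^d\big(\{y:(x,y)\in A_i\}\big)\le C_2\,\eps^{d/2}.
\]
\end{lemma}

\begin{proof}
The Jacobian matrix of $y\mapsto z(x,y)$ is $J\coloneqq-\nabla^2_{xy}c$, which
is continuous and invertible on the compact set $X$. So there are $a,r>0$ such
that, on $X$, we have $\abs{Jh}\ge2a\abs h$ for all $h\in\R^d$, and
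$\norm{J(x,y')-J(x,y)}\le a$ whenever $\abs{y'-y}\le r$. For such $y,y'$,
integration along the segment $[y,y']\subseteq X^+$ gives
\[
\abs{z(x,y')-z(x,y)}\ge\abs{J(x,y)(y'-y)}-a\abs{y'-y}\ge a\abs{y'-y}.
\]
Cover $X^+$ by finitely many sets of diameter at most $r$, say $n$ of them. By
\eqref{eq:cells}, the slice $\{y:(x,y)\in A_i\}$ meets each of them in a set of
diameter at most $\sqrt\eps/a$, which lies in a cube of that side length. Thus
$C_2\coloneqq na^{-d}$ works.
\end{proof}

\begin{proposition}\label{prop:lower}
Under the assumptions of Theorem~\ref{thm:main}, for every $\eps\in(0,1]$,
\[
v_\eps\ge v_0+\frac d2\,\eps\log(1/\eps)-\Big(\frac14+\log C_3\Big)\eps ,
\]
where $C_3\coloneqq(2\pi)^{d/2}C_1C_2\norm{\mu^-}_\infty\norm{\mu^+}_\infty$.
\end{proposition}

\begin{proof}
Let $\gamma\in\Pi(\mu^-,\mu^+)$ have finite entropy, and let $\rho$ be its
density with respect to $\mu^-\otimes\mu^+$. Since $\hat\gamma$ is a coupling,
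$\int c\dd\hat\gamma\ge v_0$, and Lemma~\ref{lem:key} gives
\begin{equation}\label{eq:excess}
\int c\dd\gamma\ge v_0-\frac\eps4+\int g\dd\gamma .
\end{equation}
The function $g$ is bounded and $\rho>0$ holds $\gamma$-a.e. By Jensen's
inequality,
\begin{equation}\label{eq:gibbs}
\begin{aligned}
\int g\dd\gamma+\eps\,\entropy(\gamma\,|\,\mu^-\otimes\mu^+)
&=-\eps\int\log\frac{e^{-g/\eps}}{\rho}\dd\gamma\\
&\ge-\eps\log\int_Xe^{-g/\eps}\dd(\mu^-\otimes\mu^+).
\end{aligned}
\end{equation}
On each cell, $g$ depends only on $x$. Integrating first in $y$, we get from
Lemma~\ref{lem:slice} and \eqref{eq:cells} that
\begin{equation}\label{eq:gauss}
\int_Xe^{-g/\eps}\dd y\dd x
\le\sum_{i=1}^NC_2\,\eps^{d/2}\int_{\R^d}e^{-\abs{x-b_i}^2/(2\eps)}\dd x
\le C_1C_2\,(2\pi\eps)^{d/2}.
\end{equation}
So the last integral in \eqref{eq:gibbs} is at most $C_3\eps^{d/2}$. Together
with \eqref{eq:excess}, this yields
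\[
\int c\dd\gamma+\eps\,\entropy(\gamma\,|\,\mu^-\otimes\mu^+)
\ge v_0-\frac\eps4-\eps\log\big(C_3\eps^{d/2}\big).
\]
The right-hand side does not depend on $\gamma$, and we take the infimum.
\end{proof}

Propositions~\ref{prop:upper} and~\ref{prop:lower} together prove
Theorem~\ref{thm:main}.

\begin{remark}
The same proof covers the setting of \cite{MS23}, where the compactly supported
densities $\rho^\pm$ of $\mu^\pm$ only satisfy
$h^\pm\coloneqq\int\rho^\pm\log\rho^\pm\dd\lbm^d<\infty$. Indeed, if $\gamma$ is
a coupling of finite entropy with Lebesgue density $\sigma$, then
$\entropy(\gamma\,|\,\mu^-\otimes\mu^+)=\int\log\sigma\dd\gamma-h^--h^+$. Apply
Jensen's inequality as in \eqref{eq:gibbs} with $\sigma$ in place of $\rho$, and
then \eqref{eq:gauss}. This gives Proposition~\ref{prop:lower} with $e^{h^\pm}$
in place of $\norm{\mu^\pm}_\infty$.
\end{remark}

\end{document}
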